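# The worst-case rate of secant 𝓛QN methods on convex functions is logarithmic

Claude

*Autonomous unpublished manuscript*

**Summary.** The $\mathcal LQN$ methods apply the BFGS update to the best fit of the Hessian approximation in a matrix algebra $\mathcal L$. We consider convex functions with Lipschitz gradient and bounded level sets, and Wolfe line searches with $c_1<1/2$. We prove that the worst-case error of the secant method after $N$ steps has exact order $1/\log N$, whereas the nonsecant method has error $O(1/N)$. The lower bound holds for every fixed algebra $SDU$ of order $n\ge10$ spanned by real matrices. It uses $B_0=I$, exact line searches and a $C^\infty$ function depending on $N$. For every $\delta>0$ we also construct a single convex function with Lipschitz gradient on which the error stays above a multiple of $(\log k)^{-1-\delta}$.

*Mathematics Subject Classification:* 65K10, 90C53, 90C60

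## 1 Introduction

This paper determines how slowly the quasi-Newton methods of Di Fiore, Fanelli, Lepore and Zellini [6] can converge on convex functions. These methods replace the Hessian approximation $B_k$, before each BFGS update, by its projection $\mathcal L_{B_k}$ on a matrix algebra. The *secant* method ($\mathcal S$) searches along $-B_k^{-1}g_k$, and the *nonsecant* method ($\mathcal{NS}$) along $-\mathcal L_{B_k}^{-1}g_k$.

In [6], Powell's convergence theorem [11] is extended to $\mathcal{NS}$ only. The experiments favour $\mathcal S$ [2], and [6, Sect. 6] expects it to need fewer iterations. Later convergence theorems for secant methods impose a further condition, such as $\mathcal L_{B_k}s_k=B_ks_k$, which is enforced by changing the algebra at every step [3], [4]. For BFGS itself, Ding, Jin, Yang and Zhou [7] have turned the trace and determinant argument into an $O(1/k)$ error bound on convex functions with bounded level sets.

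That bound carries over to $\mathcal{NS}$. We show that it fails for $\mathcal S$ by an exponential margin. For every fixed algebra admitted in [6, Sect. 5], with $n\ge10$, the secant method with exact line searches can need $\exp(c/\Delta)$ steps to reach accuracy $\Delta$, although $O(1/\Delta)$ nonsecant steps suffice. A matching upper bound shows that this is the true order. To our knowledge, no lower bound of this kind has been published for $\mathcal LQN$ methods.

In our example the secant correction keeps alive a long oscillating component of the steps, along which $f$ is almost constant. This component absorbs the negative term of the BFGS update, which would otherwise reduce large eigenvalues. The eigenvalue of $\mathcal L_{B_k}$ belonging to the useful direction then grows like $k$, and the progress in that direction is governed by a harmonic series.

Prescribing a nearly periodic orbit and fitting a function afterwards is the technique of the nonconvex examples of Powell [12], Mascarenhas [10] and Dai [5]. See also the recent example for DFP in [9]. Our convex interpolation is that of [13] and [1]. For trust-region methods, linear growth of the model Hessians is known to permit exponential complexity [8], but the matrices in that example are prescribed. Here the update formula must produce them, starting from the identity, on a convex function.

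## 2 The 𝓛QN methods and their upper bounds

Throughout, $U$ is a unitary $n\times n$ matrix and
$$\mathcal L=SDU=\{U\operatorname{diag}(z)U^*:z\in\mathbb C^n\}$$
is spanned by real matrices. The circulant, Hartley and trigonometric algebras are examples. The best Frobenius fit to $B$ in $\mathcal L$ is $\mathcal L_B=U\operatorname{diag}(U^*BU)U^*$, where $\operatorname{diag}$ of a matrix denotes its diagonal part. If $B$ is real symmetric positive definite (*pd*), so is $\mathcal L_B$, and
$$\operatorname{tr}\mathcal L_B=\operatorname{tr}B,\qquad \det\mathcal L_B\ge\det B$$
[6, Sects. 4 and 5].

Put $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Starting from $x_0$ and a *pd* matrix $B_0$, the methods are
$$s_k=\begin{cases}-\lambda_kB_k^{-1}g_k&(\mathcal S)\\ -\lambda_k\mathcal L_{B_k}^{-1}g_k&(\mathcal{NS}),\end{cases}\qquad B_{k+1}=\Phi(\mathcal L_{B_k},s_k,y_k),$$
$$\Phi(B,s,y)=B+\frac{yy^T}{y^Ts}-\frac{Bss^TB}{s^TBs}.$$
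The step length $\lambda_k>0$ satisfies the Wolfe conditions, called $AG$ in [6]:
$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k.\tag{2.1}$$
We fix $0<c_1<1/2$ and $c_1<c_2<1$, and write $\mathcal I_0=\{x:f(x)\le f(x_0)\}$ and $f_*=\min f$. The letter $C$ denotes positive constants that may change from line to line.

The following bounds are the benchmark for our examples. The nonsecant part follows [11], [6] and [7].

**Theorem 2.1.** *Let $f$ be convex with $M$-Lipschitz gradient, and let $\mathcal I_0$ have diameter $R<\infty$. There is $C=C(n,B_0,M,c_1,c_2)$ such that, for $k\ge2$,*
$$f(x_k)-f_*\le \frac{CR^2}{k}\quad(\mathcal{NS}),\qquad f(x_k)-f_*\le\frac{CR^2}{\log k}\quad(\mathcal S).$$

*Proof.* Let $\Delta_j=f(x_j)-f_*$, which we may assume positive, and let $\omega_j=-g_j^Ts_j/\|g_j\|^2$. Convexity gives $\Delta_j\le R\|g_j\|$. Hence $\Delta_j-\Delta_{j+1}\ge c_1\omega_j\Delta_j^2/R^2$, and
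$$\Delta_k^{-1}\ge c_1R^{-2}\sum_{j<k}\omega_j.\tag{2.2}$$
Put $\vartheta_j=\|\mathcal L_{B_j}s_j\|^2/s_j^T\mathcal L_{B_j}s_j$. Since $\|y_j\|^2\le My_j^Ts_j$,
$$\operatorname{tr}B_k+\sum_{j<k}\vartheta_j\le\operatorname{tr}B_0+Mk.\tag{2.3}$$
In particular $\det B_k\le C^k\det B_0$. We also have
$$\det B_{j+1}=\det\mathcal L_{B_j}\,\frac{y_j^Ts_j}{s_j^T\mathcal L_{B_j}s_j},\qquad y_j^Ts_j\ge(1-c_2)(-g_j^Ts_j).\tag{2.4}$$

For $\mathcal{NS}$, (2.4) gives $\det B_{j+1}\ge(1-c_2)\det B_j/\lambda_j$, so $\prod_{j<k}\lambda_j\ge C^{-k}$. Moreover $\omega_j=\lambda_j/\vartheta_j$, and $\prod_{j<k}\vartheta_j\le C^k$ by (2.3). The arithmetic-geometric mean inequality yields $\sum_{j<k}\omega_j\ge k/C$.

For $\mathcal S$, observe that the eigenvalues of $\mathcal L_B^{-1}B$ are positive and have sum $n$. The product of any $n-1$ of them is therefore at most $e$, and
$$\frac{s^TBs}{s^T\mathcal L_Bs}\ge\frac{\det B}{e\det\mathcal L_B}.$$
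Now (2.4) gives $\det B_{j+1}\ge(1-c_2)\det B_j/(e\lambda_j)$. Thus $\sum_{j<k}\lambda_j\ge k/C$ for every $k$. By (2.3), $\omega_j\ge\lambda_j/(C(j+1))$, and summation by parts gives $\sum_{j<k}\omega_j\ge(\log k)/C$.

In both cases (2.2) concludes the proof. □

## 3 A reduced iterative scheme

In this section the lower bound is reduced to the construction of a sequence in $\mathbb R^5$ that does not depend on $\mathcal L$.

**Definition.** An *orbit* is a finite or infinite sequence of vectors $x_k,g_k,d_k\in\mathbb R^5$, diagonal *pd* matrices $D_k$ and numbers $a_k>0$ such that, with $y_k=g_{k+1}-g_k$,
$$x_{k+1}=x_k+a_kd_k,\qquad g_k^Td_k=-1,\qquad g_{k+1}^Td_k=0,\tag{3.1}$$
$$d_{k+1}=\frac{(y_k^TD_k^{-1}g_{k+1})\,d_k-D_k^{-1}g_{k+1}}{g_{k+1}^TD_k^{-1}g_{k+1}},\tag{3.2}$$
$$D_{k+1}=D_k+\frac12\operatorname{diag}\Big(\frac{y_ky_k^T}{a_k}-\frac{D_kd_kd_k^TD_k}{d_k^TD_kd_k}\Big).\tag{3.3}$$

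The equality $g_{k+1}^Td_{k+1}=-1$ follows from (3.2) and $g_{k+1}^Td_k=0$. Orbits are preserved by signed permutations of the coordinates. For diagonal *pd* $W$, they are also preserved by
$$(x,g,d,D)\mapsto(Wx,\,W^{-1}g,\,Wd,\,W^{-2}D).\tag{3.4}$$

**Proposition 3.1.** *Let $n\ge10$. Consider an orbit with $D_0=I$ and with $d_0$ a positive multiple of $-g_0$. Let $F:\mathbb R^5\to\mathbb R$ be convex, differentiable, and strictly convex near each $x_k$, with $\nabla F(x_k)=g_k$. There is a real $n\times5$ matrix $V$ with orthonormal columns such that $\mathcal S$, applied to*
$$f(x)=F(V^Tx)+\tfrac12\|x-VV^Tx\|^2$$
*from $Vx_0$, with $B_0=I$ and exact line searches, generates the points $Vx_k$.*

*Proof.* Complex conjugation preserves $\mathcal L$, so it permutes the minimal idempotents $uu^*$, where $u$ runs through the columns of $U$. After multiplication by unimodular scalars, the columns are therefore real or occur in conjugate pairs. Choose five disjoint pairs $u_i,u_i'$, each consisting of two real or two conjugate columns. Let $V$ have the real columns $(u_i+u_i')/\sqrt2$. Then
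$$|u_i^*Vx|^2=|u_i'^*Vx|^2=x_i^2/2\qquad(x\in\mathbb R^5).\tag{3.5}$$

Assume that the method is at $Vx_k$, that it searches along $Vd_k$, and that $\mathcal L_{B_k}$ has the eigenvalue $(D_k)_{ii}$ on both $u_i$ and $u_i'$. This holds for $k=0$. By (3.1), the unique minimizer on the search line is $Vx_{k+1}$.

Since $\mathcal L_{B_k}V=VD_k$, we have $B_{k+1}V=V\Phi(D_k,a_kd_k,y_k)$. As $y_k^Td_k=1$ and $g_{k+1}^Td_k=0$, the inverse BFGS formula gives
$$\Phi(D_k,a_kd_k,y_k)^{-1}g_{k+1}=(I-d_ky_k^T)D_k^{-1}g_{k+1}.$$
So the next direction is a positive multiple of $Vd_{k+1}$. By (3.5), the eigenvalues of $\mathcal L_{B_{k+1}}$ on the five pairs are given by (3.3). □

Given values $f_k$, put
$$\Theta_{jk}=f_j-f_k-g_k^T(x_j-x_k).$$
The next statement is a variant of the interpolation theorems of [13], [1].

**Proposition 3.2.** *Let $(x_k,g_k,f_k)$, $k=0,1,\dots$, be a bounded family with $\|x_k-x_0\|\le\rho$. Assume that $\Theta_{jk}\ge\|g_j-g_k\|^2/M$ for all $j,k$, and that $\inf_{j\ne k}\Theta_{jk}>0$ for each $k$.*

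*Then there is a convex $F$ with $(M+1)$-Lipschitz gradient, strictly convex near each $x_k$, such that $F(x_k)=f_k$ and $\nabla F(x_k)=g_k$. The set $\{F\le f_0\}$ has diameter at most $C(1+\rho+\|g_0\|)$, with $C$ absolute. If the family is finite, $F$ can be taken $C^\infty$.*

*Proof.* Let $\phi_k(g)=g^Tx_k-f_k+\|g-g_k\|^2/(2M)$ and $\phi=\sup_k\phi_k$. The function $\phi$ is finite and $1/M$-strongly convex, so its conjugate $\phi^*$ has $M$-Lipschitz gradient.

The differences $\phi_k-\phi_j$ are affine with bounded slopes, and $\phi_k(g_k)-\phi_j(g_k)\ge\Theta_{jk}/2$. Hence $\phi=\phi_k$ near $g_k$. It follows that, near $x_k$,
$$\phi^*(x)=f_k+g_k^T(x-x_k)+\tfrac M2\|x-x_k\|^2.$$
If the family is finite, convolve $\phi^*$ with an even mollifier of small support. This adds the same constant near every $x_k$, and we subtract that constant.

Finally, add the convolution of $\frac12(\|x-x_0\|-\rho-2)_+^2$ with an even mollifier supported in the unit ball. This term vanishes near the data. By convexity and Jensen's inequality, the resulting function satisfies
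$$F(x)\ge f_0-\|g_0\|\,\|x-x_0\|+\tfrac12(\|x-x_0\|-\rho-2)_+^2,$$
which bounds the level set. □

## 4 A slowly descending orbit

We now construct an orbit in which one entry of $D_k$ grows linearly. After rescaling, the orbit approaches a cycle of length eight.

### Coordinates and scales

In $\mathbb R^4$ take the orthonormal basis
$$e_0=\tfrac12(1,1,1,1),\quad e_1=\tfrac12(1,1,-1,-1),\quad e_2=\tfrac12(-1,1,1,-1),\quad e_3=\tfrac12(1,-1,1,-1).$$
Let $\Pi$ be the orthogonal projection on $Z=\operatorname{span}(e_1,e_2,e_3)$. Components of vectors in $Z$ refer to $e_1,e_2,e_3$. The signed permutation $Q(x_1,x_2,x_3,x_4)=-(x_2,x_3,x_4,x_1)$ satisfies
$$Qe_0=-e_0,\qquad Qe_1=e_2,\qquad Qe_2=-e_1,\qquad Qe_3=e_3.$$
Put $b=e_1+e_2$. For $z,p\in Z$ define vectors of $\mathbb R\times\mathbb R^4$ by
$$[u,z,w]=(u,\;z-ub+we_0),\qquad \{\theta,p,r\}=(\theta+b^Tp,\;p+re_0).$$
Their inner product is $\theta u+p^Tz+rw$. We write $D=\operatorname{diag}(K,A)$, with $A$ of order four.

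The orbit is built in *rounds* of two steps, numbered by large integers $\nu$. Round $\nu$ is described after applying $Q^{-\nu}$ to the last four coordinates. This replaces $b$ by $b_\nu=Q^{-\nu}b$, and $b_\nu^Te_1=\pm1$.

Fix $\alpha>0$ and a small $\varepsilon>0$. If $K_\nu$ is the value of $K$ at the start of round $\nu$, the scales of that round are
$$\gamma=(\log\nu)^{-\alpha},\qquad \eta=(\varepsilon K_\nu)^{-1/2},\qquad \tau=\gamma\eta,\qquad h=\tau^2.$$
Introduce scaled variables by
$$x=[u,\tau\zeta,w],\quad d=[\xi/\gamma,\,m/\tau,\,\mu/h],\quad g=\{\gamma\theta,\tau p,hr\},\quad a=ht,\quad \kappa=K_\nu/K.$$
With the abbreviations
$$\chi=\theta+\eta b_\nu^Tp,\qquad \tilde p=p+\tau re_0,\qquad \tilde d=\mu e_0+\tau(m-\eta\xi b_\nu),$$
we have $g=(\gamma\chi,\tau\tilde p)$ and $hd=(\tau\eta\xi,\tilde d)$.

Let primes denote the values after one step. We are free to choose $t>0$, $\theta'$ and $p'$. Substitution turns (3.1) and (3.2) into
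$$u'=u+\frac h\gamma t\xi,\qquad \zeta'=\zeta+tm,\qquad w'=w+t\mu,\qquad r'=-\frac{\theta'\xi+p'^Tm}{\mu},\tag{4.1}$$
$$G\,(\xi',m',\mu')=\beta\,(\xi,m,\mu)-\big(\kappa\varepsilon\chi',\ \Pi A^{-1}\tilde p'+\kappa\varepsilon\eta\chi'b_\nu,\ \tau e_0^TA^{-1}\tilde p'\big),\tag{4.2}$$
where
$$G=\kappa\varepsilon\chi'^2+\tilde p'^TA^{-1}\tilde p',\qquad \beta=\kappa\varepsilon(\chi'-\chi)\chi'+(\tilde p'-\tilde p)^TA^{-1}\tilde p'.$$
With $J=\tilde d^TA\tilde d+\tau^2\xi^2/(\kappa\varepsilon)$, equation (3.3) becomes
$$A'=A+\frac12\operatorname{diag}\Big(\frac{(\tilde p'-\tilde p)(\tilde p'-\tilde p)^T}{t}-\frac{A\tilde d\tilde d^TA}{J}\Big),\tag{4.3}$$
$$K'=K+\frac1{2t}\Big(b_\nu^T(p'-p)+\frac{\theta'-\theta}{\eta}\Big)^2-\frac{\gamma^2\xi^2}{2\kappa^2\varepsilon^2J}.\tag{4.4}$$

### The rule for one round

A round starts with $\theta=1$ and $p=\varepsilon q$. Its *state* is $X=(\zeta,w,\xi,m,\mu,A,q,r)$. From the state compute
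$$T=\frac{1/2-w}{\mu},\qquad t'=\zeta_1+Tm_1-\frac13,\qquad t=T-t',$$
and the vector $v\in Z$ with components
$$v_1=\frac1{\mu/2-\xi},\qquad v_2=-\frac12-v_1m_2,\qquad v_3=\zeta_3+(T-v_1)m_3.$$
Then proceed as follows.

1. Take a step with parameter $t$, choosing $\theta'=1-1/(2\nu+1)$ and $p'=e_1$.
2. Take a step with parameter $t'$, choosing $\theta''=(\log\nu/\log(\nu+1))^\alpha$ and $p''=\varepsilon q''$, where $q''\in Z$ solves $\Pi A'^{-1}q''=v$.
3. Apply $Q^{-1}$ and pass to the scales of round $\nu+1$. This restores $\theta=1$.

Let $\Omega_\varepsilon$ be the limiting map on states. It is obtained by putting $\tau=\eta=0$ and $\kappa=\theta'=\theta''=1$ in (4.1)–(4.3), and omitting the change of scales. Its two steps are
$$(\xi',m',\mu')=\frac{\big((e_1-\varepsilon q)^TA^{-1}e_1\big)(\xi,m,\mu)-(\varepsilon,\Pi A^{-1}e_1,0)}{\varepsilon+e_1^TA^{-1}e_1},$$
$$(\xi'',m'',\mu'')=\frac{(\varepsilon q''^Tv-v_1)(\xi',m',\mu')-(1,v,0)}{1+\varepsilon q''^Tv},$$
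and its matrix update is
$$A'=A-\frac{A^2}{2\operatorname{tr}A}+\frac1{2t}\operatorname{diag}\big((p'-p)(p'-p)^T\big).\tag{4.5}$$
These formulas extend smoothly to $\varepsilon=0$.

**Proposition 4.1.** *The map $\Omega_0$ has the fixed point $X^0$ given by*
$$\zeta=(\tfrac16,-\tfrac13,0),\quad w=\xi=r=-\tfrac12,\quad m=(\tfrac12,\tfrac12,0),\quad \mu=1,\quad A=\tfrac{23}{10}I,\quad q=-\tfrac{11}5(1,1,0).$$
*Its Jacobian at $X^0$ has spectral radius less than one.*

*Proof.* Let $\varepsilon=0$ and $A=\omega I$. In both steps $p$ changes by $\pm e_1$, so (4.5) keeps $A$ scalar and reads $\omega'=\frac78\omega+\frac1{8t}$. Also $(\xi',m',\mu')=(\xi,m-e_1,\mu)$.

The map $Q^{-1}$ sends $(z_1,z_2,z_3)$ to $(z_2,-z_1,z_3)$ and changes the signs of $w,\mu,r$. A whole round therefore acts on $Y=(\zeta,w,\xi,m,\mu)$ by
$$\begin{aligned}
\zeta^+&=(\zeta_2+Tm_2,\,-\tfrac13,\,\zeta_3+Tm_3),& w^+&=-\tfrac12,\\
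m^+&=(\tfrac12,\,v_1m_1,\,-\zeta_3-Tm_3),& \mu^+&=v_1\mu,\qquad \xi^+=-\tfrac12\mu^+.
\end{aligned}\tag{4.6}$$
At $X^0$ we have $t=\frac23$, $t'=\frac13$ and $v=(1,-1,0)$, and $Y$ is fixed. The number $\omega$ takes the values $\frac{23}{10},\frac{11}5,\frac{23}{10}$. Moreover $r'=0$, $r''=\frac12$ and $q''=\frac{11}5v$. Thus $X^0$ is a fixed point.

The fourth iterate of (4.6) is constant near this point. Indeed:

- after one round, $w=-\frac12$, $\zeta_2=-\frac13$, $m_1=\frac12$, $m_3=-\zeta_3$ and $\xi=-\mu/2$;
- after two rounds, $\mu=1$, so that $T=v_1=1$ from then on;
- after three rounds, $m_2=\frac12$ and $\zeta_3=m_3=0$;
- after four rounds, $\zeta_1=\frac16$.

Hence the Jacobian of (4.6) is nilpotent.

For general $A$ write $A=\omega I+A^\circ$, with $\operatorname{tr}A^\circ=0$. The last term of (4.5) is still scalar, so to first order each step multiplies $A^\circ$ by $\frac34$. The map $\Omega_0$ does not depend on $(q,r)$, and (4.6) does not depend on $\omega$. In the order $A^\circ,\,Y,\,\omega,\,(q,r)$, the Jacobian is therefore block triangular. Its diagonal blocks have spectral radii $\frac9{16},\,0,\,\frac{49}{64},\,0$. □

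By the implicit function theorem, for small $\varepsilon$ the map $\Omega_\varepsilon$ has a fixed point $X^\varepsilon$, and $X^\varepsilon\to X^0$ as $\varepsilon\to0$. In a suitable norm, its Jacobian has norm less than one on a small closed ball $\mathcal B$ about $X^\varepsilon$.

Below, $\varepsilon$ is subjected to finitely many further smallness conditions and is then fixed. The symbols $O$, $o$ and $\asymp$ refer to large indices, with constants that may depend on $\varepsilon$ and $\alpha$.

### The exact orbit

Give the indices $k=2\nu$ and $k=2\nu+1$ to the first and the middle point of round $\nu$. Let $\gamma_k,\eta_k,\tau_k,h_k$ be the scales of that round. Undoing the rotations, write
$$x_k=[u_k,\tau_k\zeta_k,w_k],\qquad g_k=\{\gamma_k,0,0\}+\hat g_k,\qquad \hat g_k=\{-\iota_k\gamma_k/k,\ \tau_kp_k,\ h_kr_k\},$$
where $\iota_k=0$ for even $k$ and $\iota_k=1$ for odd $k$.

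**Proposition 4.2.** *For small $\varepsilon$ there is an infinite orbit, defined for all large $k$, with the following properties.*

*(i) The sequences $\gamma_k$ and $\eta_k$ are nonincreasing, and*
$$a_k\asymp h_k\asymp\frac{\gamma_k^2}k,\qquad h_k-h_{k+8}=(8+o(1))\frac{h_k}k,\qquad u_k-u_{k+1}=-t_k\xi_k\frac{h_k}{\gamma_k}\asymp\frac{\gamma_k}k.$$

*(ii) The states converge to $X^\varepsilon$. Consequently $\zeta_k,w_k,p_k,r_k,t_k,\xi_k$ converge along each residue class modulo $8$.*

*(iii) The quantities $\zeta_k,w_k,p_k,r_k$ change by $O(1/k)$ when $k$ is replaced by $k+8$.*

*Proof.* Start at a large $\nu_0$, with state $X^\varepsilon$ and $K_{\nu_0}=2\nu_0$. This state satisfies $g^Td=-1$, as does every state in the image of $\Omega_\varepsilon$.

Assume that $X_\nu\in\mathcal B$ and $2\nu\le K_\nu\le3\nu$. The following estimates are then uniform in $\nu_0$. We have $\eta\asymp\nu^{-1/2}$, and the changes of $\theta$ are $O(1/\nu)$. Since $\gamma\to0$, (4.4) reads
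$$K'-K=\frac{(b_\nu^T(p'-p))^2}{2t}+o(1).\tag{4.7}$$
For small $\varepsilon$ and $\mathcal B$ and large $\nu_0$, the two increments of the round are close to $\frac34$ and $\frac32$. Hence $2\le K_{\nu+1}-K_\nu\le3$.

It follows that $\kappa$, $\theta'$, $\theta''$ and the ratios of consecutive scales are all $1+O(1/\nu)$. By (4.1)–(4.3),
$$X_{\nu+1}=\Omega(X_\nu;\tau,\eta,b_\nu)+O(1/\nu),\tag{4.8}$$
where $\Omega$ is smooth and $\Omega(X;0,0,b_\nu)=\Omega_\varepsilon(X)$. For large $\nu$, the map $\Omega(\,\cdot\,;\tau,\eta,b_\nu)$ has a Lipschitz constant $\vartheta<1$ on $\mathcal B$, independent of $\nu$. Thus
$$\|X_{\nu+1}-X^\varepsilon\|\le\vartheta\|X_\nu-X^\varepsilon\|+O(\nu^{-1/2}).$$
This closes the induction for large $\nu_0$ and proves (ii).

Over four rounds $b_\nu$ is unchanged, while $\tau$ and $\eta$ change by $O(1/\nu)$. So (4.8) gives
$$\|X_{\nu+5}-X_{\nu+1}\|\le\vartheta\|X_{\nu+4}-X_\nu\|+O(1/\nu).$$
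Therefore $X_{\nu+4}-X_\nu=O(1/\nu)$. This proves (iii) for even $k$, and (4.1) proves it for odd $k$.

By (4.7) and (ii), $K_{\nu+4}-K_\nu$ has a positive limit. Hence $K_{\nu+4}/K_\nu=1+(4+o(1))/\nu$. Since $\gamma_{k+8}/\gamma_k=1+o(1/k)$ and $\xi_k$ is close to $-\frac12$, (i) follows. □

We mark the limits along residue classes by a star. As $\varepsilon\to0$ they tend to the following values.

| class | $\zeta^*$ | $w^*$ | $p^*$ | $r^*$ | $t^*$ | $\xi^*$ |
|---|---|---|---|---|---|---|
| $0$ | $(\frac16,-\frac13,0)$ | $-\frac12$ | $0$ | $-\frac12$ | $\frac23$ | $-\frac12$ |
| $1$ | $(\frac12,0,0)$ | $\frac16$ | $e_1$ | $0$ | $\frac13$ | $-\frac12$ |

For every $\varepsilon$, the limits of class $k+2$ are obtained from those of class $k$ by applying $Q$ to $\zeta^*,p^*$ and changing the signs of $w^*,r^*$.

## 5 Convexity of the data

Two tasks remain. We must assign function values compatible with convexity, and we must reach the orbit from an initial matrix that can be scaled to $I$.

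**Proposition 5.1.** *For small $\varepsilon$ there are numbers $f_k$ and $M$ such that, for all sufficiently large $j\ne k$,*
$$\Theta_{jk}>0,\qquad \Theta_{jk}\ge\|g_j-g_k\|^2/M,\qquad f_k-f_{k+1}\ge c_1a_k.\tag{5.1}$$

*Proof.* Let $\psi'$ be the piecewise linear function with $\psi'(u_k)=\gamma_k$, and let $\psi$ be a primitive. By Proposition 4.2(i), $\psi'$ is nondecreasing and Lipschitz. Define
$$f_k=\psi(u_k)+\hat f_k,\qquad \hat f_k=\sum_{l=k,\,k+8,\dots}\hat g_l^T(x_l-x_{l+8}).$$

*The size of $\hat f_k$.* Proposition 4.2 gives
$$x_l-x_{l+8}=[O(\gamma_l/l),\,O(\tau_l/l),\,O(1/l)].\tag{5.2}$$
So each of the three parts of the $l$th inner product is $O(h_l/l)$, and the series converges. Replacing $p_l,r_l$ by their limits changes the sum by $o(h_k)$. Summation by parts gives
$$\sum\tau_l(\tau_l\zeta_l-\tau_{l+8}\zeta_{l+8})=h_k\zeta_k-\sum(\tau_l-\tau_{l+8})\tau_{l+8}\zeta_{l+8}=h_k\big(\tfrac12\zeta_k^*+o(1)\big),$$
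$$\sum h_l(w_l-w_{l+8})=h_kw_k-\sum(h_l-h_{l+8})w_{l+8}=o(h_k).$$
Let $E$ be the sum of $-t^*\xi^*$ over the eight classes. It tends to $2$ as $\varepsilon\to0$, and
$$(\gamma_l/l)(u_l-u_{l+8})=(E/8+o(1))(h_l-h_{l+8}).$$
Consequently
$$\hat f_k=h_k(\varphi_k+o(1)),\qquad \varphi_k=\tfrac12p_k^{*T}\zeta_k^*-\iota_kE/8.\tag{5.3}$$
By the table, every $\varphi_k$ tends to $0$ with $\varepsilon$. Moreover
$$\frac{f_k-f_{k+1}}{a_k}=-\xi_k^*+\frac{\varphi_k-\varphi_{k+1}}{t_k^*}+o(1).$$
This is close to $\frac12>c_1$, which proves the last inequality of (5.1).

*The contribution of $\psi$.* Split $\Theta_{jk}=\Psi_{jk}+\hat\Theta_{jk}$, where
$$\Psi_{jk}=\int_{u_k}^{u_j}(\psi'(u)-\gamma_k)\,du,\qquad \hat\Theta_{jk}=\hat f_j-\hat f_k-\hat g_k^T(x_j-x_k).$$
Since $\psi'$ is monotone and Lipschitz,
$$\Psi_{jk}\ge(\gamma_j-\gamma_k)^2/C.\tag{5.4}$$
Put $i=\min(j,k)$ and $\sigma=\min(1,|j-k|/i)$. We claim that
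$$\Psi_{jk}\ge\frac{\sigma^2\gamma_i^2}{C\log i}\qquad\text{if }|j-k|\ge8.\tag{5.5}$$
If $|j-k|\le i$, integrate over the half of the index range farther from $k$. The corresponding interval has length at least $\sigma\gamma_i/C$, and on it $|\psi'-\gamma_k|\ge\sigma\gamma_i/(C\log i)$. If $|j-k|>i$, replacing the larger index by $2i$ can only decrease $\Psi_{jk}$. This proves (5.5).

*Case 1: $|j-k|\ge i^{3/4}$.* By (5.5), $h_i=o(\Psi_{jk})$. We have $\|\hat g_j-\hat g_k\|^2=O(h_i)$ and
$$\hat\Theta_{jk}=O(h_i)+\iota_k(\gamma_k/k)(u_j-u_k).$$
The last term is nonnegative if $j<k$, and it is $O(h_i)$ if $k<j\le2k$. If $j>2k$, its modulus is at most $O(h_i)+(\gamma_k/k)(u_{2k}-u_j)$. This is $o(\Psi_{jk})$, because
$$\Psi_{jk}\ge(\gamma_k-\gamma_{2k})(u_{2k}-u_j)\ge\frac{\gamma_k(u_{2k}-u_j)}{C\log k}.$$
Hence, for large $i$,
$$\Theta_{jk}\ge\tfrac12\Psi_{jk}>0,\qquad \|\hat g_j-\hat g_k\|^2\le\Psi_{jk}.\tag{5.6}$$

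*Case 2: $|j-k|<i^{3/4}$ and $j\equiv k\pmod 8$.* By the definition of $\hat f$,
$$\hat\Theta_{jk}=\pm\sum_l(\hat g_l-\hat g_k)^T(x_l-x_{l+8}),$$
where $l=i,\,i+8,\dots,\max(j,k)-8$. For all $l$ of this class between $j$ and $k$, Proposition 4.2 gives
$$\hat g_l-\hat g_k=\{O(\sigma\gamma_i/i),\,O(\sigma\tau_i),\,O(\sigma h_i)\}.$$
By (5.2), each of the $\sigma i/8$ terms is $O(\sigma h_i/i)$. So $\hat\Theta_{jk}$ and $\|\hat g_j-\hat g_k\|^2$ are both $O(\sigma^2h_i)$. This is $o(\Psi_{jk})$ by (5.5), and (5.6) holds again.

*Case 3: $|j-k|<i^{3/4}$ and $j\not\equiv k\pmod 8$.* Here $\tau_j/\tau_k\to1$ and $(\gamma_k/k)(u_j-u_k)=o(h_i)$. By (5.3), $\hat\Theta_{jk}=h_i(\Gamma_{jk}+o(1))$, where
$$\Gamma_{jk}=\varphi_j-\varphi_k-p_k^{*T}(\zeta_j^*-\zeta_k^*)-r_k^*(w_j^*-w_k^*).$$
We show that $\Gamma_{jk}>0$ for small $\varepsilon$. By symmetry we may take $k\equiv0$ or $k\equiv1$.

- If $k\equiv1$, then $\Gamma_{jk}$ tends to $\frac12-e_1^T\zeta_j^*$ evaluated at $\varepsilon=0$. There $e_1^T\zeta_j^*\in\{0,\pm\frac16,\pm\frac13,-\frac12\}$, so the limit is at least $\frac16$.
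- If $k\equiv0$ and $j\not\equiv4$, then $\Gamma_{jk}$ tends to $\frac12(w_j^*+\frac12)$, with $w_j^*\in\{\pm\frac16,\frac12\}$. This limit is also at least $\frac16$.
- If $k\equiv0$ and $j\equiv4$, then $\varphi_j=\varphi_k$, $w_j^*=w_k^*$ and $\zeta_j^*=Q^2\zeta_k^*$ exactly. Thus $\Gamma_{jk}=2\varepsilon(q_1\zeta_1+q_2\zeta_2)$, evaluated at $X^\varepsilon$, and $\Gamma_{jk}/\varepsilon\to\frac{11}{15}$.

In this case, therefore, $\Theta_{jk}\ge\Psi_{jk}+h_i/C$, while $\|\hat g_j-\hat g_k\|^2=O(h_i)$.

Finally, $\|g_j-g_k\|^2\le2(\gamma_j-\gamma_k)^2+2\|\hat g_j-\hat g_k\|^2$. Together with (5.4), the three cases prove (5.1). □

**Proposition 5.2.** *For small $\varepsilon$ there are $k_1$, $M$ and $C$ with the following property. Restrict the orbit to $k_1\le k\le k_2$, where $k_2\le\infty$, and suppose that $\rho=\sup\|x_k-x_{k_1}\|$ is finite on this range. Then one can prefix an element $(\bar x,\bar g,\bar d,\bar D,\bar a)$, with a value $\bar f$, so that:*

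*(i) the extended sequence is an orbit and satisfies (5.1) for all its indices;*

*(ii) $\bar d$ is a positive multiple of $-\bar D^{-1}\bar g$;*

*(iii) $\|\bar g\|,\|\bar D\|,\|\bar D^{-1}\|\le C$ and $\|\bar x-x_{k_1}\|\le C(1+\rho)$.*

*Proof.* Let $k_1$ be a large multiple of $8$, and omit the index $k_1$ from the data and the scales. For diagonal *pd* $\bar D$ and $\bar a\ge1$ put
$$\bar d=d+\frac{\bar D^{-1}g}{g^T\bar D^{-1}g},\qquad \bar g=-\frac{\bar D\bar d}{\bar d^T\bar D\bar d},\qquad \bar x=x-\bar a\bar d,\qquad \bar f=f_{k_1}+\frac{\bar a}2.$$
Then $g^T\bar d=0$, $\bar g^T\bar d=-1$ and $\bar g^T\bar D^{-1}g=0$. These identities give (3.1) and (3.2). Property (ii) and the last inequality of (5.1) are immediate.

We choose $\bar D=\operatorname{diag}(K/\kappa,\bar A)$ so that (3.3) holds. By the computation leading to (4.2), as $k_1\to\infty$ the scaled components of $\bar d$ tend to
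$$(\xi,m,\mu)+\frac{(\kappa,\ \Pi\bar A^{-1}q,\ 0)}{\kappa+\varepsilon q^T\bar A^{-1}q},\tag{5.7}$$
evaluated at $X^\varepsilon$. Also $g=O(\gamma)$ and $\bar g=O(h)$. After division of its first entry by $K$, equation (3.3) thus takes the form
$$\Big(\frac1\kappa,\ \bar A-\frac{\bar A^2}{2\operatorname{tr}\bar A}\Big)+o(1)=(1,A).$$
The error tends to zero in $C^1$, as a function of $(\kappa,\bar A)$ near $(1,\frac{92}{35}I)$, uniformly in $\bar a\ge1$.

At that point the displayed map has the value $(1,\frac{23}{10}I)$, and its Jacobian has the eigenvalues $-1$, $\frac78$ and $\frac34$. The inverse function theorem gives a solution for every $\bar a\ge1$. Taking $\varepsilon$ small and then $k_1$ large makes it as close as we wish to $(1,\frac{92}{35}I)$, uniformly in $\bar a$.

By (5.7), the scaled components $(\bar\xi,\bar m,\bar\mu)$ of $\bar d$ are then close to $\big(\frac12,\,-\frac{31}{92}(e_1+e_2),\,1\big)$. For $k\ge k_1$,
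$$g_k^T\bar d=\frac{\gamma_k}\gamma\Big[\Big(1-\frac{\iota_k}k\Big)\bar\xi+\frac{\eta_k}\eta\,p_k^T\bar m+\frac{\tau_k\eta_k}{\tau\eta}\,r_k\bar\mu\Big].$$
All the ratios of scales lie in $(0,1]$. Up to arbitrarily small errors, the bracket is at least $\frac12-\frac{31}{92}$ for odd $k$, and at least $\frac12-\frac12$ for even $k$. We may therefore fix $\varepsilon$ and $k_1$ so that $g_k^T\bar d\ge-\frac14$ for all $k\ge k_1$. Then $\bar d$, $\bar g$ and $\bar D^{\pm1}$ are bounded independently of $\bar a$.

The new gaps satisfy
$$\bar f-f_k-g_k^T(\bar x-x_k)=\Theta_{k_1k}+\bar a\big(\tfrac12+g_k^T\bar d\big)\ge\tfrac14\bar a,$$
$$f_k-\bar f-\bar g^T(x_k-\bar x)=\Theta_{kk_1}+\tfrac12\bar a+(g-\bar g)^T(x_k-x)\ge\tfrac12\bar a-C\rho.$$
With $\bar a=1+4C\rho$, both are at least $\frac14$. The gradients are bounded, so (5.1) holds with a larger $M$ that does not depend on $\rho$. This choice also gives (iii). □

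## 6 Computational complexity

We can now show that the secant bound in Theorem 2.1 has the right order.

**Theorem 6.1.** *Let $n\ge10$, let $\mathcal L=SDU$ be spanned by real matrices, and let $0<c_1<1/2$, $c_1<c_2<1$. Consider the secant $\mathcal LQN$ method with $B_0=I$ and exact line searches.*

*(a) There are $M_*,c>0$, depending only on $c_1$, with the following property. For every $N\ge2$ there are a convex $f\in C^\infty(\mathbb R^n)$ and a point $x_0$ such that $\|\nabla^2f\|\le M_*$, $\operatorname{diam}\mathcal I_0\le1$ and*
$$f(x_N)-f_*\ge\frac c{\log N}.$$

*(b) For every $\delta>0$ there are a convex $f$ with Lipschitz gradient and bounded level sets, a point $x_0$ and $c>0$ such that*
$$f(x_k)-f_*\ge\frac c{(\log k)^{1+\delta}}\qquad\text{for all }k\ge2.$$

*In the first $N$ steps of (a), and in all steps of (b), the line minimizer is unique and satisfies (2.1).*

*Proof.* On the orbit of Section 4, Propositions 4.2 and 5.1 give, for $k\ge k_1$,
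$$f_k-f_{k^2}\ge c_1\sum_{k\le j<k^2}a_j\ge\frac{(\log k)^{1-2\alpha}}C,\qquad \|x_k-x_{k_1}\|\le C+C\sum_{k_1\le j<k}\frac1{j(\log j)^\alpha}.\tag{6.1}$$
In both parts we take a portion of this orbit, prefix the element of Proposition 5.2, and apply (3.4) with $W=\bar D^{1/2}$. We renumber so that the prefixed element has index $0$. Then $D_0=I$, and $d_0$ is a positive multiple of $-g_0$. The numbers $\Theta_{jk}$ and $a_k$ are unchanged, and norms change by bounded factors.

Propositions 3.2 and 3.1 then provide a function on which the secant method follows the orbit. Conditions (2.1) follow from (5.1) and (3.1).

(a) Take $\alpha=\frac12$ and $k_2=(N+k_1)^2$. The family is finite, and $\rho\le C\sqrt{\log N}$ by (6.1). We obtain a convex $C^\infty$ function $f$ whose Hessian is bounded independently of $N$. It satisfies
$$R=\operatorname{diam}\mathcal I_0\le C\sqrt{\log N},\qquad f(x_N)-f_*\ge1/C,$$
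the second inequality again by (6.1). Replace $f$ by $R^{-2}f(R\,\cdot)$. This divides the iterates by $R$ and leaves the matrices $B_k$ and the Hessian bound unchanged. Statement (a) follows.

(b) Take $\alpha=1+\delta/2$ and $k_2=\infty$. The series in (6.1) converges, so the points and the values are bounded. Since $g_j\to0$ and $g_k\ne0$, (5.1) gives $\inf_{j\ne k}\Theta_{jk}>0$ for every $k$. Thus Proposition 3.2 applies, and the first inequality of (6.1) gives the stated bound. □

Theorems 2.1 and 6.1 together give the following.

**Corollary 6.2.** *Let $n,\mathcal L,c_1,c_2$ be as in Theorem 6.1, and fix $M\ge M_*$. Consider convex functions with $M$-Lipschitz gradient, starting points with $\operatorname{diam}\mathcal I_0\le1$, the initial matrix $B_0=I$, and steps satisfying (2.1). As $\Delta\to0$, the worst-case number of steps needed to obtain $f(x_k)-f_*\le\Delta$ is*
$$\exp\big(\Theta(1/\Delta)\big)\ \text{ for }\mathcal S,\qquad O(1/\Delta)\ \text{ for }\mathcal{NS}.$$

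Hence no choice of a fixed transform of order $n\ge10$ gives the secant method a polynomial bound on this class. The proof of Theorem 2.1 allows the algebra to change with $k$. Under the condition $\mathcal L_{B_k}s_k=B_ks_k$ of [4], the two search directions coincide and the $O(1/k)$ bound applies. Adapting the algebra in that way therefore brings an exponential gain in the worst case.

Our examples are not uniformly strongly convex, and the function in (b) is not claimed to be $C^2$. They concern exact line searches, so they leave open whether a particular inexact rule, such as one that always tries the unit step first, has a better worst case.

## References

1. D. Azagra, E. Le Gruyer, C. Mudarra: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. **274**, 3003–3032 (2018)
2. A. Bortoletti, C. Di Fiore, S. Fanelli, P. Zellini: A new class of quasi-Newtonian methods for optimal learning in MLP-networks. IEEE Trans. Neural Networks **14**, 263–273 (2003)
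3. S. Cipolla, C. Di Fiore, F. Tudisco, P. Zellini: Adaptive matrix algebras in unconstrained minimization. Linear Algebra Appl. **471**, 544–568 (2015)
4. S. Cipolla, C. Di Fiore, P. Zellini: A variation of Broyden class methods using Householder adaptive transforms. arXiv:1906.00034
5. Y.-H. Dai: A perfect example for the BFGS method. Math. Program. **138**, 501–530 (2013)
6. C. Di Fiore, S. Fanelli, F. Lepore, P. Zellini: Matrix algebras in Quasi-Newton methods for unconstrained minimization. Numer. Math. **94**, 479–500 (2003)
7. L. Ding, Q. Jin, J. Yang, B. Zhou: On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009 (2026)
8. Y. Diouane, M. L. Habiboullah, D. Orban: Complexity of trust-region methods in the presence of unbounded Hessian approximations. Preprint (2024)
9. B. Liu, Z. Wang, Z. Wen, L. Zhang, Y. Yuan: On the nonconvergence of the DFP method. arXiv:2608.21708 (2026)
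10. W. F. Mascarenhas: The BFGS method with exact line searches fails for non-convex objective functions. Math. Program. **99**, 49–61 (2004)
11. M. J. D. Powell: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. SIAM-AMS Proc. **9**, 53–72 (1976)
12. M. J. D. Powell: Nonconvex minimization calculations and the conjugate gradient method. Lecture Notes in Math. **1066**, 122–141 (1984)
13. A. B. Taylor, J. M. Hendrickx, F. Glineur: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
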